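\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\mm}{\mathfrak m}

\title{Binary affine-invariant codes of constant rate\\ have exponentially many light codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky and Sberlo gave upper bounds on the weight distribution $(a_0,\dots,a_n)$ of doubly transitive binary linear codes. We prove a lower bound for every code in a standard subclass, the binary linear codes of length $n=2^m$ invariant under the affine group of $\F_{2^m}$. If the rate tends to $0<R<1$ and $0<\omega\le\frac12$ is fixed, then for large $n$ there is a weight $i=\omega n+o(n)$ with
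\[
a_i\ \ge\ 2^{cn},\qquad c=\tfrac{\omega}{2}\,R^{16/\omega^3}.
\]
So for no such family does the random-code bound on $a_i$ extend to the Gilbert--Varshamov distance, even with an error factor $2^{o(n)}$. Moreover, no subcode of codimension $o(n)$ has linear minimal distance, which strengthens Kasami's theorem that these codes are asymptotically bad.

We obtain this by showing that shortening such a code to any subspace of fixed codimension $k$ leaves rate at least $R^{2\cdot 8^k}-o(1)$. Certain BCH codes are left with rate $R^{2^k}+o(1)$, so the doubly exponential dependence on $k$ is necessary. The main tool is a Harris-type correlation inequality for ideals of a modular group algebra.
\end{abstract}

\section{Introduction}

Samorodnitsky and Sberlo \cite{SS} compared the weight distribution $(a_0,\dots,a_n)$ of a doubly transitive binary linear code $C$ of rate $0<R<1$ with that of a random code. With $i^*=\min\{i,n-i\}$, their bounds, as sharpened in \cite{S,HSS}, are
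\begin{align}
a_i&\le 2^{o(n)}\cdot\big(2^{1-R}-1\big)^{-i^*} &&\text{for all } i, \label{eq:up1}\\
a_i&\le 2^{o(n)}\cdot \binom ni\frac{|C|}{2^n} &&\text{for } i^*\ge\big(1-2^{R-1}\big)n. \label{eq:up2}
\end{align}
Bounds of this kind led them to conclude that Reed--Muller codes decode a constant fraction of errors on the BSC. Reed--Muller codes are now known to achieve capacity \cite{RP,AS}, and the exact guarantee that follows from erasure capacity alone was found in \cite{HKMU}. Here we ask how far the weight bounds can be improved.

A random linear code does better than \eqref{eq:up1} and \eqref{eq:up2}. Let $H$ be the binary entropy function, and define the Gilbert--Varshamov distance $\delta_R<\frac12$ by $H(\delta_R)=1-R$. A random linear code satisfies \eqref{eq:up2} down to weight $\delta_Rn$, and has essentially no words below that weight. It is natural to look for a doubly transitive family which does the same up to the error factor, that is, for which
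\begin{equation}\label{eq:wish}
a_i\ \le\ 2^{o(n)}\cdot\max\Big\{1,\ \binom ni\frac{|C|}{2^n}\Big\}\qquad\text{for all } i.
\end{equation}

The classical source of doubly transitive codes is the following. Let $V=\F_{2^m}$ and $n=2^m$. A linear code $C\subseteq\F_2^V$ is \emph{affine-invariant} if it is preserved by all the coordinate permutations $v\mapsto av+b$ with $a\neq0$ \cite{KLP}. Examples are Reed--Muller codes, extended primitive narrow-sense BCH codes and their duals, and all binary linear codes invariant under a group $\mathrm{AGL}(t,2^s)$ acting on $\F_{2^s}^t$.

Reed--Muller codes violate \eqref{eq:wish} because of their recursive structure: the words of $\mathrm{RM}(r,m)$ supported on a subspace of codimension $k$ form $\mathrm{RM}(r-k,m-k)$, which has almost the same rate. BCH codes, on the other hand, have a nearly binomial weight distribution when the designed distance is small \cite{Sid,KL}. For the class as a whole, Kasami \cite{K} proved that constant rate forces minimal distance $o(n)$. This does not contradict \eqref{eq:wish}, whose error factor absorbs $2^{o(n)}$ light words.

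We show that every affine-invariant family of constant rate violates \eqref{eq:wish}. For an $\F_2$-subspace $W\subseteq V$, let $C_W$ be the subcode of words supported on $W$, and let $R_W=\dim C_W/|W|$ be its rate as a code on $W$. Counting constraints gives only $R_W\ge1-2^k(1-R)$ in codimension $k$, which says nothing once $2^{-k}\le 1-R$.

\begin{proposition}\label{pro:main}
Let $C$ be an affine-invariant binary linear code of length $2^m$ and rate $R$, and let $W\subseteq V$ be any subspace of codimension $k\ge1$. Then
\[
R_W\ \ge\ \Big(\max\big\{0,\ R^{2^k}-8^{k/2}m^{-1/4}\big\}\Big)^{2\cdot4^k}.
\]
In particular, $R_W\ge R^{2\cdot 8^k}-o(1)$ for fixed $k$ and $m\to\infty$.
\end{proposition}

\begin{remark}
The proof in \cite{SS} rests on the fact, which follows from \cite{KKMPSU}, that a random set of density below $1-R$ supports a subcode of dimension only $o(n)$. Subspaces behave in the opposite way, however small their constant density is. Some restriction on the alphabet is needed for this. Reed--Solomon codes over $\F_{2^m}$ are affine-invariant and have $C_W=0$ when $2^{-k}\le1-R$.
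\end{remark}

The next claim shows that the exponent of $R$ has to grow exponentially with $k$.

\begin{proposition}\label{pro:bch}
For every $0<R<1$ there is a sequence of extended primitive narrow-sense binary BCH codes with rate tending to $R$ such that, for each fixed $k$, we have $R_W=R^{2^k}+o(1)$ uniformly over the subspaces $W$ of codimension $k$.
\end{proposition}

Subcodes of BCH codes supported on subspaces were studied earlier in connection with trellis complexity \cite{KTFL,VB}. We are not aware of an earlier bound of the type of Proposition~\ref{pro:main} for general affine-invariant codes.

\begin{corollary}\label{cor:weights}
Let $C$ run over a sequence of affine-invariant binary linear codes with $n\to\infty$ and rate tending to $0<R<1$. Fix $0<\omega\le\frac12$ and let $c=\frac\omega2R^{16/\omega^3}$. The following hold for large $n$.
\begin{itemize}
\item There is a weight $i\le\omega n$ with $i=\omega n-o(n)$ and $a_i=a_{n-i}\ge2^{cn}$.

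\item There is $\omega_1=\omega_1(R)>\delta_R$ such that, if $\omega\le\omega_1$, this weight satisfies
\[
a_i\ \ge\ 2^{\Omega(n)}\cdot\max\Big\{1,\ \binom ni\frac{|C|}{2^n}\Big\}.
\]

\item Every subcode of $C$ of codimension less than $cn$ has a nonzero word of weight at most $\omega n$. In particular, subcodes of codimension $o(n)$ have minimal distance $o(n)$.
\end{itemize}
\end{corollary}

By the first claim, the right hand side of \eqref{eq:up1} cannot be made subexponential around any linear weight, for any affine-invariant family. The list size at every constant relative radius is exponential. By the second claim, the band in \eqref{eq:up2} has to end a constant fraction of $n$ before the Gilbert--Varshamov distance. The case of codimension zero in the third claim is Kasami's theorem.

Three questions are left open. Our argument does not cover doubly transitive codes that are not affine-invariant, such as quadratic residue codes. The best exponent in Proposition~\ref{pro:main} is located only between $2^k$ and $2\cdot8^k$. Finally, Proposition~\ref{pro:bch} concerns words supported on subspaces, so it gives no upper bound on $a_i$ to match Corollary~\ref{cor:weights}.

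\section{Proofs}

\subsection{Proof of Proposition~\ref{pro:main}}

Let $\K$ be the algebraic closure of $V$, let $[m]=\{0,\dots,m-1\}$, and let
\[
\Lambda=\K[x_0,\dots,x_{m-1}]/(x_0^2,\dots,x_{m-1}^2),\qquad \mm=(x_0,\dots,x_{m-1}).
\]
Since the characteristic is $2$, every element of $\mm$ has square zero. The monomials $x^T=\prod_{j\in T}x_j$, $T\subseteq[m]$, are a basis of $\Lambda$. For a subspace $I\subseteq\Lambda$ write $\rho(I)=2^{-m}\dim I$. Tensor products are over $\K$.

For $v\in V$ put
\begin{equation}\label{eq:v}
[v]=\prod_{j\in[m]}\big(1+v^{2^j}x_j\big)=\sum_{T\subseteq[m]}v^{e(T)}x^T,\qquad e(T)=\sum_{j\in T}2^j,
\end{equation}
where $0^0=1$. Then $[u][v]=[u+v]$. The elements $[v]$ are a basis of $\Lambda$, since their coefficients form a Vandermonde matrix. So $\Lambda$ is the group algebra of $(V,+)$. We identify $c\in\K^V$ with $\sum_vc_v[v]$, and denote by $J\subseteq\Lambda$ the $\K$-span of $C$. Thus $\rho(J)=R$.

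The symmetry of $C$ enters only through the next lemma. Its first assertion is the description of affine-invariant codes due to Kasami, Lin and Peterson \cite{KLP}. A proof is included in the Appendix.

\begin{lemma}\label{lem:klp}
The space $J$ is an ideal spanned by monomials $x^T$, $T\in\mathcal U$, where $\mathcal U$ is an increasing family invariant under cyclic shifts of $[m]$. For every $j$ and a uniformly random $T\subseteq[m]$,
\[
\Pr\big[T\in\mathcal U,\ T\setminus\{j\}\notin\mathcal U\big]\le\frac1{2\sqrt m}.
\]
\end{lemma}

The following two lemmas hold for arbitrary ideals and any number of variables. For monomial ideals the first one is the Harris--Kleitman inequality \cite{H,Kl}. Its proof uses the familiar fact that a module over a $2$-group $G$ in characteristic $2$ keeps at least a $1/|G|$ fraction of its dimension on passing to coinvariants.

\begin{lemma}\label{lem:harris}
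Any two ideals $I,I'$ of $\Lambda$ satisfy $\rho(I\cap I')\ge\rho(I)\rho(I')$.
\end{lemma}

\begin{proof}
Let $N=(\Lambda/I)\otimes(\Lambda/I')$, and let $y_j=x_j\otimes1+1\otimes x_j$. These operators on $N$ commute and have square zero. The image of an operator of square zero has at most half the dimension of the space. Dividing by the images of the $y_j$ one at a time, we get
\[
\dim\Big(N\Big/\sum_jy_jN\Big)\ \ge\ 2^{-m}\dim N.
\]
The quotient is $\Lambda/(I+I')$. Hence $1-\rho(I+I')\ge(1-\rho(I))(1-\rho(I'))$. Substituting $\rho(I+I')=\rho(I)+\rho(I')-\rho(I\cap I')$ gives the claim.
\end{proof}

Let $B=\K[\epsilon_1,\dots,\epsilon_k]/(\epsilon_1^2,\dots,\epsilon_k^2)$, with maximal ideal $\mm_B$. Note that $\dim B=2^k$ and $\mm_B^{k+1}=0$. For a $\K$-algebra homomorphism $\Psi:\Lambda\to\Lambda\otimes B$ and an ideal $I$ of $\Lambda$, define the ideal
\[
I^\Psi=\{f\in\Lambda:\ \Psi(f)\in I\otimes B\}.
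\]
It is the kernel of the induced map $\Lambda\to(\Lambda/I)\otimes B$. We write $\widetilde\Psi$ for the $B$-linear extension of $\Psi$ to $\Lambda\otimes B$.

We will twice use the following fact. If a matrix whose entries are polynomials in $t$ has rank at most $r$ for all $t\in\K\setminus\{0\}$, then it has rank at most $r$ at $t=0$. Indeed, its minors of order $r+1$ vanish identically.

\begin{lemma}\label{lem:origin}
If $\Psi(x_j)\in\mm\otimes B$ for all $j$, then $\rho(I^\Psi)\ge\rho(I)^{2^k}$ for every ideal $I$.
\end{lemma}

\begin{proof}
For $t\in\K$ let $B_t=\K[\epsilon_1,\dots,\epsilon_k]/(\epsilon_i^2-t\epsilon_i:\ 1\le i\le k)$. The multilinear monomials $\epsilon^U$ are a basis of $B_t$, and its multiplication table is polynomial in $t$.

Write $\Psi(x_j)=\sum_Ub_{j,U}\otimes\epsilon^U$ with $b_{j,U}\in\mm$. The same expression has square zero in $\Lambda\otimes B_t$, because each $b_{j,U}$ does. So it defines a homomorphism $\Psi_t:\Lambda\to\Lambda\otimes B_t$ with $\Psi_0=\Psi$. The matrix of the induced map $\Lambda\to(\Lambda/I)\otimes B_t$ is polynomial in $t$.

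For $t\ne0$, evaluation at the points of $\{0,t\}^k$ identifies $B_t$ with $\K^{2^k}$. The kernel of the induced map is then an intersection of $2^k$ ideals $\psi^{-1}(I)$, where each $\psi$ is an algebra endomorphism of $\Lambda$. Since $\Lambda/\psi^{-1}(I)$ embeds in $\Lambda/I$, we have $\rho(\psi^{-1}(I))\ge\rho(I)$. By Lemma~\ref{lem:harris} the kernel has dimension at least $2^m\rho(I)^{2^k}$. This holds for all $t\ne0$, and hence for $t=0$.
\end{proof}

The hypothesis of Lemma~\ref{lem:origin} cannot be dropped. For $I=(x_0)$ and a homomorphism with $\Psi(x_0)=x_0+\epsilon_1$ which fixes the other variables, $I^\Psi=0$. The main step of the proof is that such translations of the variables cannot destroy $J$, in which no variable has much influence.

\begin{lemma}\label{lem:translate}
Let $\tau_0,\dots,\tau_{m-1}\in\mm_B$, and define $\Theta:\Lambda\to\Lambda\otimes B$ by $\Theta(x_j)=x_j+\tau_j$. Then
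\[
\rho(J^\Theta)\ge\beta^{2^{k+1}},\qquad\text{where }\ \beta=\max\big\{0,\ R^{2^k}-8^{k/2}m^{-1/4}\big\}.
\]
\end{lemma}

\begin{proof}
For $S\subseteq[m]$ let $\Theta_S$ send $x_j$ to $x_j+\tau_j$ if $j\in S$, and to $x_j$ otherwise. Writing $\tau^T=\prod_{j\in T}\tau_j$, we have
\begin{equation}\label{eq:expand}
\Theta_S(x^Q)=\sum_{T\subseteq Q\cap S}x^{Q\setminus T}\otimes\tau^T.
\end{equation}
Let $h(S)=\rho(J^{\Theta_S})$. We write $S\sim p$ if $S$ contains each index independently with probability $p$. We will show that $h(S)\ge\beta$ for most sets of density slightly below $\frac12$, and then express $\Theta$ through a few such sets.

\medskip\noindent\emph{Step 1. We have $\E_{S\sim1/2}h(S)\ge R^{2^k}$.}

Adjoin to $\Lambda$ new variables $u_0,\dots,u_{m-1}$ of square zero. Call the resulting algebra $\Lambda'$, and let $J'=J\Lambda'$, so that $\dim J'=4^mR$. Define $\Psi:\Lambda'\to\Lambda'\otimes B$ by
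\[
\Psi(x_j)=x_j+\tau_ju_j,\qquad\Psi(u_j)=u_j.
\]
Lemma~\ref{lem:origin} applies in $2m$ variables and gives $\dim (J')^\Psi\ge4^mR^{2^k}$.

Grade $\Lambda'$ by the degree in each of the $m$ pairs $(x_j,u_j)$. The ideal $J'$ is monomial, so it is graded, and $\Psi$ preserves the grading. A graded component is specified by two disjoint sets: the set $S$ of pairs of degree one and the set $Q$ of pairs of degree two. It has the basis
\[
x^T\,u^{S\setminus T}\,x^Q\,u^Q,\qquad T\subseteq S.
\]
Deleting the $u$'s maps it bijectively onto $\Lambda_{S,Q}=\mathrm{span}\{x^{T\cup Q}:T\subseteq S\}$. Under this bijection $J'$ corresponds to $J$. Also $\Psi$ corresponds to $\Theta_S$, since $\Psi(x_ju_j)=x_ju_j$.

For fixed $S$, the decomposition $\Lambda=\bigoplus_{Q\subseteq[m]\setminus S}\Lambda_{S,Q}$ is respected by both $J$ and $\Theta_S$. Summing first over $Q$ and then over $S$ gives
\[
\dim (J')^\Psi=\sum_S\dim J^{\Theta_S}=4^m\E_{S\sim1/2}h(S).
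\]

\medskip\noindent\emph{Step 2. For $j\notin S$ we have $0\le h(S)-h(S\cup\{j\})\le\eta$, where $\eta=2^{k-1}m^{-1/2}$.}

For the first inequality, replace $\tau_j$ by $t\tau_j$ in $\Theta_{S\cup\{j\}}$. For $t\ne0$ the resulting map is conjugate to $\Theta_{S\cup\{j\}}$ by the automorphism $x_j\mapsto tx_j$, which preserves the monomial ideal $J$. So the induced map to $(\Lambda/J)\otimes B$ has the same rank for all $t\neq0$. At $t=0$ we get $\Theta_S$, and the rank cannot be larger.

For the second inequality, let $J_0\subseteq J$ be the ideal spanned by the $x^T$ with $T\setminus\{j\}\in\mathcal U$. By Lemma~\ref{lem:klp}, $\rho(J)-\rho(J_0)\le\frac1{2\sqrt m}$. The map $\widetilde\Theta_{\{j\}}$ preserves $J_0\otimes B$, and $\Theta_{S\cup\{j\}}=\widetilde\Theta_{\{j\}}\circ\Theta_S$. Hence $J_0^{\Theta_S}\subseteq J^{\Theta_{S\cup\{j\}}}$. On the other hand, $\Theta_S$ embeds $J^{\Theta_S}/J_0^{\Theta_S}$ in $(J/J_0)\otimes B$. Therefore
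\[
h(S\cup\{j\})\ \ge\ \rho\big(J_0^{\Theta_S}\big)\ \ge\ h(S)-\frac{2^k}{2\sqrt m}.
\]

\medskip\noindent\emph{Step 3. For $p_0=\frac{2^k-1}{2^{k+1}-1}$ we have $\Pr_{S\sim p_0}[h(S)<\beta]\le2^{-k-1}$.}

This is a sharp threshold argument of the kind used in \cite{KKMPSU}. Let $\phi(p)=\E_{S\sim p}h(S)$ and $D_jh(S)=h(S\setminus\{j\})-h(S\cup\{j\})$. By Step 2, $0\le D_jh\le\eta$. The Margulis--Russo formula gives $-\phi'(p)=\sum_j\E_{S\sim p}D_jh$. By the Efron--Stein inequality,
\[
\mathrm{Var}_{S\sim p}(h)\ \le\ p(1-p)\sum_j\E_{S\sim p}(D_jh)^2\ \le\ -\frac\eta4\,\phi'(p).
\]
Since $0\le\phi\le1$ and $\frac12-p_0>2^{-k-2}$, there is $p\in[p_0,\frac12]$ with $-\phi'(p)\le2^{k+2}$. For this $p$ the variance is at most $2^{2k-1}m^{-1/2}$, while $\phi(p)\ge\phi(\frac12)\ge R^{2^k}$ by Steps 1 and 2. Chebyshev's inequality gives
\[
\Pr_{S\sim p}[h(S)<\beta]\ \le\ \frac{2^{2k-1}m^{-1/2}}{8^km^{-1/2}}\ =\ 2^{-k-1}.
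\]
The event $\{h<\beta\}$ is increasing, so the same bound holds at $p_0\le p$.

\medskip\noindent\emph{Step 4. Recovering $\Theta$.}

We use a form of the standard self-correction identity for polynomials of degree $k$ over $\F_2$. Choose independent uniform labels $\ell_j\in\F_2^{k+1}\setminus\{0\}$, $j\in[m]$. For each nonzero $a\in\F_2^{k+1}$ let
\[
S_a=\{j:\ \langle a,\ell_j\rangle=0\}.
\]
Each $S_a$ is distributed as $S\sim p_0$. By Step 3 and a union bound, we can fix the labels so that $h(S_a)\ge\beta$ for all $2^{k+1}-1$ values of $a$.

If $|T|>k$ then $\tau^T=0$. If $|T|\le k$, then the vectors $a\neq0$ with $T\subseteq S_a$ are the nonzero vectors of a nonzero subspace of $\F_2^{k+1}$, so their number is odd. By \eqref{eq:expand} it follows that, as linear maps,
\[
\Theta=\sum_{a\ne0}\Theta_{S_a}.
\]
Hence $J^\Theta$ contains the intersection of the ideals $J^{\Theta_{S_a}}$. Lemma~\ref{lem:harris} now gives $\rho(J^\Theta)\ge\beta^{2^{k+1}-1}\ge\beta^{2^{k+1}}$.
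\end{proof}

It remains to express $R_W$ in these terms. Identify $B$ with the group algebra of $V/W$, by taking $\epsilon_i=1+[Y_i]$ for a basis $Y_1,\dots,Y_k$ of $V/W$. Define the homomorphism
\[
\Phi:\Lambda\to\Lambda\otimes B,\qquad\Phi([v])=[v]\otimes[v+W].
\]
For $c\in\K^V$ we have $\Phi(c)=\sum_{Y\in V/W}(c\cdot1_Y)\otimes[Y]$, where $c\cdot1_Y$ is the word that agrees with $c$ on $Y$ and vanishes elsewhere. So $c\in J^\Phi$ exactly when $c\cdot 1_Y\in J$ for every coset $Y$. The words of $J$ supported on a coset form a space of dimension $\dim C_W$, because $C$ is translation-invariant and extension of scalars preserves dimension. Thus
\begin{equation}\label{eq:RW}
R_W=\rho(J^\Phi).
\end{equation}

We now factor $\Phi$ into maps of the two types treated above. Let $\pi:\Lambda\otimes B\to B$ be the $B$-algebra homomorphism sending each $x_j$ to zero, so that $\ker\pi=\mm\otimes B$. Let $\tau_j=\pi\Phi(x_j)$. This element is nilpotent, so it lies in $\mm_B$. Let $\Theta$ be the corresponding map of Lemma~\ref{lem:translate}, and let $\Psi=\widetilde\Theta\circ\Phi$.

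Both $\widetilde\Theta$ and $\widetilde\Phi$ are involutions. For $\widetilde\Phi$ this is because it sends $[v]\otimes[Y]$ to $[v]\otimes[Y+v]$. Moreover $\pi\widetilde\Theta=\pi\widetilde\Phi$, since these $B$-algebra homomorphisms agree on the $x_j$. Therefore
\[
\pi\Psi(x_j)=\pi\widetilde\Theta\widetilde\Phi(x_j)=\pi\widetilde\Phi\widetilde\Phi(x_j)=\pi(x_j)=0,
\]
and $\Psi$ satisfies the hypothesis of Lemma~\ref{lem:origin}.

Finally, $\Phi=\widetilde\Theta\circ\Psi$, and $\widetilde\Theta$ maps $J^\Theta\otimes B$ into $J\otimes B$. So $J^\Phi\supseteq(J^\Theta)^\Psi$. By \eqref{eq:RW} and Lemmas~\ref{lem:origin} and~\ref{lem:translate},
\[
R_W\ \ge\ \rho(J^\Theta)^{2^k}\ \ge\ \beta^{2\cdot4^k}. \tag*{\qedsymbol}
\]

\subsection{Proof of Proposition~\ref{pro:bch}}

We keep the notation of the previous subsection. Let $\lambda=\ln(1/R)$, let $w\to\infty$, and take $m=\lceil\lambda2^{w+1}\rceil$. Consider the BCH code
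\[
C=\Big\{c\in\F_2^V:\ \sum_vc_vv^e=0\ \text{ for }0\le e<2^{m-w}\Big\}.
\]
It is affine-invariant, and its defining set consists of the numbers $e<2^{m-w}$ and the cyclic shifts of their binary expansions \cite{KLP}. By \eqref{eq:v}, $\mathcal U$ is therefore the family of sets that meet every cyclic interval of length $w$. Equivalently,
\[
J=\bigcap_{s\in[m]}P_s,\qquad P_s=(x_s,x_{s+1},\dots,x_{s+w-1}),
\]
with indices modulo $m$.

We use the classical estimate for runs \cite[Ch.~XIII.7]{F}: if $r\to\infty$ and $N2^{-r-1}\to\theta$, then $N$ independent fair bits contain no $r$ consecutive zeros with probability tending to $e^{-\theta}$. The intervals that wrap around change this probability by at most $r2^{-r}$. So the rate of $C$ tends to $e^{-\lambda}=R$.

\medskip\noindent\emph{Lower bound.} Let $L=\lceil\sqrt m\,\rceil$, and split $[m]$ into $\lceil m/L\rceil$ blocks of at most $L$ consecutive indices. Let $I$ be the intersection of the $P_s$ over one block. If $x^T\notin I$, consider the first $s$ in the block for which $T$ misses $\{s,\dots,s+w-1\}$. Either $s$ is the first index of the block, or $s-1\in T$. Hence $1-\rho(I)\le(L+1)2^{-w-1}$.

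Since $\Lambda/I^\Phi$ embeds in $(\Lambda/I)\otimes B$, we have $1-\rho(I^\Phi)\le2^k(1-\rho(I))$. The ideal $J^\Phi$ is the intersection of the ideals $I^\Phi$ over all blocks. By \eqref{eq:RW} and Lemma~\ref{lem:harris}, for large $w$,
\[
R_W\ \ge\ \big(1-2^k(L+1)2^{-w-1}\big)^{\lceil m/L\rceil}\ \longrightarrow\ e^{-2^k\lambda}=R^{2^k}.
\]

\medskip\noindent\emph{Upper bound.} Let $v_1,\dots,v_{m-k}$ be a basis of $W$. Put $\zeta_i=\sum_jv_i^{2^j}x_j$, and let $\mathcal L$ be the $\K$-span of these linear forms. Any $m-k$ cyclically consecutive columns of the matrix $(v_i^{2^j})$ form a nonsingular Moore matrix. So $\dim\mathcal L=m-k$, and no nonzero form in $\mathcal L$ is supported on $k$ consecutive variables. Let $\Gamma\subseteq\Lambda$ be the subalgebra generated by $\mathcal L$. It has dimension $2^{m-k}$.

The space of words supported on $W$ has the basis $\prod_{i\in T}(1+[v_i])$, $T\subseteq\{1,\dots,m-k\}$. The lowest-degree parts of these elements are the products $\prod_{i\in T}\zeta_i$, which are a basis of $\Gamma$. So the lowest-degree part of any nonzero word supported on $W$ lies in $\Gamma$. The ideal $J$ is homogeneous, and passing from a subspace to the span of its lowest-degree parts preserves dimension. Therefore
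\[
\dim C_W\le\dim(J\cap\Gamma).
\]

For $0\le j<m-k$, the space $\mathcal L$ contains a nonzero form $z_j$ in the variables $x_j,\dots,x_{j+k}$, because it has codimension $k$ among the linear forms. The coefficient of $x_j$ in $z_j$ is nonzero, so the $z_j$ are a basis of $\mathcal L$.

Let $w>k$ and $0\le s\le m-w$. Then $P_s\cap\Gamma$ contains the ideal of $\Gamma$ generated by $z_s,\dots,z_{s+w-k-1}$, which has codimension $2^{m-w}$ in $\Gamma$. The space $\mathcal L$ and any $k$ consecutive variables span all linear forms, so $\Gamma\to\Lambda/P_s$ is onto. Hence $P_s\cap\Gamma$ also has codimension $2^{m-w}$, and the two ideals are equal.

It follows that $J\cap\Gamma$ lies in the span of those monomials $z^T$ for which $T\subseteq[m-k]$ meets every interval of length $w-k$ in $[m-k]$. So $R_W$ is at most the probability that $m-k$ fair bits contain no $w-k$ consecutive zeros. Since $(m-k)2^{-(w-k)-1}\to2^k\lambda$, this probability tends to $R^{2^k}$. Neither bound depends on the choice of $W$. \qed

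\subsection{Proof of Corollary~\ref{cor:weights}}

Let $k=\lceil\log_2(1/\omega)\rceil\ge1$, so that $\omega/2<2^{-k}\le\omega$. Then $2^{-k}R^{2\cdot8^k}>c$. Let $W$ be a subspace of codimension $k$. By Proposition~\ref{pro:main}, for large $n$,
\begin{equation}\label{eq:dim}
\dim C_W\ \ge\ cn+\log_2(n+1).
\end{equation}
A subcode of codimension less than $cn$ must meet $C_W$ nontrivially, and the words of $C_W$ have weight at most $\omega n$. This proves the third claim.

By \eqref{eq:dim}, at least $2^{cn}$ words of $C_W$ have the same weight $i_0\le\omega n$. We move them to a weight close to $\omega n$ by adding one fixed codeword.

Let $k'\ge k$ tend to infinity so slowly that Proposition~\ref{pro:main} gives $C_{W'}\ne0$ for a subspace $W'\subseteq W$ of codimension $k'$ in $V$. The $2$-group $W'$ acts on $C_{W'}$ by translations, so it fixes a nonzero word. That word can only be $1_{W'}$. Hence $C$ contains the indicator of every union of cosets of $W'$. In particular it contains the all-ones word, so $a_i=a_{n-i}$ for all $i$.

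Since $|V\setminus W|\ge n/2\ge\omega n$, there is a union $A\subseteq V\setminus W$ of cosets of $W'$ with
\[
\omega n-2^{-k'}n\ <\ i_0+|A|\ \le\ \omega n.
\]
Adding $1_A$ to our words gives $2^{cn}$ codewords of weight $i=i_0+|A|$. This proves the first claim.

For the second claim, note that $\binom ni|C|/2^n=2^{(H(\omega)-1+R+o(1))n}$. For $\omega\le\delta_R$ we have $H(\omega)-1+R\le0<c$. Both $c$ and $H(\omega)$ are continuous in $\omega$, so $H(\omega)-1+R<c$ remains true up to some $\omega_1>\delta_R$. \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:klp}}

We may assume $C\ne0$. Translation by $b$ is multiplication by $[b]$, so $J$ is an ideal. Like every nonzero ideal of $\Lambda$, it contains the top monomial $x^{[m]}$.

By \eqref{eq:v}, the permutation $v\mapsto av$ multiplies $x^T$ by $a^{e(T)}$. For a primitive element $a$ these eigenvalues are distinct, except that $T=\emptyset$ and $T=[m]$ share the eigenvalue $1$. Since $J$ is invariant and contains $x^{[m]}$, it is spanned by monomials. The family $\mathcal U$ of these monomials is increasing because $J$ is an ideal.

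The space $J$ is spanned by binary words, so it is preserved by the map $\sum_vc_v[v]\mapsto\sum_vc_v^2[v]$. Let $T+1$ denote the cyclic shift of $T$. Since $v^{e(T+1)}=(v^{e(T)})^2$ for $v\in V$, this map sends $\sum_Tp_Tx^T$ to $\sum_Tp_T^2x^{T+1}$. So $\mathcal U$ is invariant under cyclic shifts.

Let $F$ be the indicator of $\mathcal U$. Let $\chi_j(T)=1$ if $j\in T$, and $\chi_j(T)=-1$ otherwise. Since $F$ is increasing, the probability in the lemma equals $\E[F\chi_j]$. By cyclic symmetry it does not depend on $j$. By the Cauchy--Schwarz inequality,
\[
m\,\E[F\chi_j]=\E\Big[\big(F-\tfrac12\big)\sum_{l}\chi_l\Big]\le\frac{\sqrt m}2. \tag*{\qedsymbol}
\]

\end{document}
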